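# Exact Depth Laws for Spherical Residual Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization by retraction keeps the residual stream of a Transformer on the unit sphere of $\mathbb R^d$. The sphere has diameter $\pi$, so one might expect a few updates with large enough blocks to compute anything. We show that this is false and determine the depth that is needed. We study uniform approximation of sphere-valued functions of $n$ continuous tokens at a query position, allowing the blocks to be arbitrary continuous maps.

For $d\ge3$, every retraction needs at least $n$ updates to be universal. For $2\le n\le d-3$, the $p$-angular retraction needs exactly $\lceil 2(n+1)/\min\{p,2\}\rceil$. In this range the Cayley retraction matches the exponential map and is within one update of every possible rule.

For angular retractions whose largest angle is $\Theta\le\pi$, we find the exact error at every depth on an explicit state-tracking task. We also find the exact trade-off between depth and Jacobian norm: targets that fix the base point and have Jacobian norm at most $K\le\pi\sqrt n$ need $\lceil K\sqrt n/\Theta\rceil$ updates in the worst case. A lower bound linear in $n$ holds on every manifold whose universal cover is not contractible.

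> *"Geometry is the art of reasoning well from badly drawn figures."* — Henri Poincaré

## 1 Introduction

Several recent architectures stabilize training by confining hidden states to a sphere. Examples are nGPT (Loshchilov et al., 2025), GeoNorm (Zheng et al., 2026) and SpheretNorm (Zhang et al., 2026). In the last two, a block proposes a tangent vector and a retraction turns it into a rotation of the hidden state.

Zhang et al. place the usual retractions in a family with one parameter $p$, and they ask which retraction a network should use. They also ask how non-trivial propagation across depth can coexist with a bounded end-to-end Jacobian, and what the optimal trade-off is.

Local analysis says little about the first question, because all members of the family agree to second order. Reachability says little too. With rotations of up to $\pi/4$, four updates take any state to any other. This leaves a global question: *how many updates does a spherical residual stream need, and how does that number depend on the retraction and on the Jacobian?*

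We answer it for uniform approximation, with no limit on the size of the blocks. A network must choose a route on the sphere for every input, and it must choose these routes continuously. For suitable targets, a degree argument shows that the routes of any accurate network visit every prescribed list of points of a given length, in order. A list that alternates between two poles forces a large total rotation. A linearly independent list forces many updates, however large the angles are. Matching constructions make both bounds exact.

**Contributions.**

1. We prove a strict depth hierarchy for arbitrary continuous blocks. For angular retractions of reach $\Theta\le\pi$, the best error of $L$ updates on the task of composing $n$ rotations of size at most $\theta\le\pi$ is exactly $\min\{\pi,(n\theta-L\Theta)_+\}$.
2. We show that universality for $n$ tokens takes at least $n$ updates under any retraction. For $2\le n\le d-3$ we give the exact number for every angular retraction.
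3. We determine the largest depth that a target with Jacobian norm $K\le\pi\sqrt n$ can require. On long enough contexts, networks arbitrarily close to isometries can need arbitrarily many updates.
4. We quantify what survives beyond the uniform setting. For even $d$ we find the sharp rate at which the Jacobian of a shallow network blows up as its failure probability tends to zero. We also treat finite vocabularies and other state manifolds.

## 2 Related Work

**Residual streams on manifolds.** Besides the architectures above, Katsman et al. (2023) define residual networks on general Riemannian manifolds. Zhang et al. (2026) prove norm preservation and sufficient conditions for a bounded Jacobian. They compare retractions empirically and do not study expressive power. Geshkovski et al. (2024) prove interpolation results for attention flows on the sphere.

**Depth in Transformers.** With Euclidean residual connections, Transformers are universal approximators (Yun et al., 2020), and one attention layer suffices when the feed-forward blocks are large (Kajitsuka and Sato, 2024). State tracking admits shallow shortcuts (Liu et al., 2023). Familiar depth separations therefore limit the size of the shallow model (Telgarsky, 2016; Chen et al., 2024). Ours limit neither width, precision nor Lipschitz constant. Bartlett et al. (2018) study the different problem of decomposing smooth invertible maps into near-identity layers.

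**Topological obstructions.** Topology has been used to limit narrow or invertible networks (Dupont et al., 2019; Ren and Lim, 2026). Those results identify tasks that a given architecture cannot solve at any depth. Here every target is reachable, and topology determines the depth at which it is reached.

**Width of homotopies.** The closest mathematical work is that of Calder and Siegel (1980). They introduced the width of a homotopy and bounded it in terms of the dimension of the domain. Siegel and Williams (1984) studied these bounds for spheres. The link between width and loop-space homology is theirs, and our Lemma 13 is a version of their upper bound.

Phillips (1994) used dimension and algebraic topology to show that matrix-valued functions can need many exponential factors, which is the nearest analogue of Theorem 5(a). The loop-space cycles that we use are classical (James, 1955). Our degree is a geometric form of an iterated integral (Chen, 1977). What is new here is the set of depth laws for networks in Section 4.

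## 3 Background and Preliminary

Let $d\ge3$ and $m=d-1$. Let $\mathbb S\subset\mathbb R^d$ be the unit sphere, with geodesic distance $\operatorname{dist}$. Fix $o\in\mathbb S$ and identify $o^\perp$ with $\mathbb R^m$.

**Inputs.** A context consists of $n$ tokens,
$$x=(x_1,\dots,x_n)\in X_n=\{x\in(\mathbb R^m)^n:\ |x_i|\le1\}.$$
We give $X_n$ the Euclidean metric. Token $x_i$ enters the sphere as $x_i+\sqrt{1-|x_i|^2}\,o$. One further position, the query, starts at $o$, and its final state is the output.

**Definition 1 (Update rules).** An *update rule* on a manifold $\mathcal M$ is a continuous map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_h(0)=h$. Every retraction is an update rule. An *angular retraction* on $\mathbb S$ is a rule of the form
$$\mathcal R_h(z)=\cos\vartheta(|z|)\,h+\sin\vartheta(|z|)\,\frac{z}{|z|},$$
where $\vartheta$ is continuous and nondecreasing, $\vartheta(0)=0$, and $\vartheta$ is strictly increasing while below its supremum. We call $\Theta=\sup\vartheta\in(0,\infty]$ the *reach*.

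The $p$-angular retraction has $\vartheta(\beta)=p\arctan(\beta/p)$ and reach $p\pi/2$. The metric projection is $p=1$, the Cayley retraction is $p=2$, and the exponential map is $p=\infty$. Clamping the angle lowers the reach.

**Networks.** A network of depth $L$ moves the query state by
$$h_0=o,\qquad h_l(x)=\mathcal R_{h_{l-1}(x)}\bigl(z_l(x)\bigr),\qquad l=1,\dots,L. \tag{1}$$
Here $z_l(x)$ is any tangent vector at $h_{l-1}(x)$ that depends continuously on $x$. Depth counts residual updates, so an attention block followed by an MLP counts as two.

Every Transformer with continuous blocks and retraction updates has the form (1), even if its blocks read all earlier states of all tokens. Conversely, continuous blocks that leave the context in place can realize any choice in (1).

For a continuous target $f:X_n\to\mathbb S$, the best error at depth $L$ is
$$\mathcal E_L(f)=\inf_{\text{networks}}\ \max_{x\in X_n}\operatorname{dist}\bigl(h_L(x),f(x)\bigr).$$
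The value $\pi$ means that every network outputs exactly $-f(x)$ at some input. The *universal depth* $L^*(n)$ is the least $L$ with $\mathcal E_L(f)=0$ for all continuous $f$.

## 4 Main Results

### 4.1 The Error at Every Depth

**Definition 2 (Width, after Calder and Siegel).** The *width* $w(f)$ of a continuous map $f$ into $\mathbb S$ is the infimum of all $a$ for which there is a continuous $H(x,t)$, $t\in[0,1]$, that is $a$-Lipschitz in $t$ and satisfies $H(x,0)=o$ and $H(x,1)=f(x)$.

**Proposition 3 (Error law).** For an angular retraction of reach $\Theta\le\pi$ and every continuous target,
$$\mathcal E_L(f)=\min\bigl\{\pi,\ (w(f)-L\Theta)_+\bigr\}.$$

The proof is in Appendix A.1. Depth and retraction thus matter only through the product $L\Theta$. The real task is to compute widths, which can far exceed the diameter.

For $v\in\mathbb R^m$, let $U(v)=\exp(vo^\top-ov^\top)$. This is the rotation by the angle $|v|$ in the plane of $o$ and $v$. The *tracking task* applies the rotations named by the tokens, from last to first:
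$$f_{n,\theta}(x)=U(\theta x_1)\cdots U(\theta x_n)\,o. \tag{2}$$
If $\theta<\Theta\le\pi$, then $n$ updates compute it exactly, each reading one token and the current state.

**Theorem 4 (Depth hierarchy).** Let $0<\theta\le\pi$. Then $w(f_{n,\theta})=n\theta$. Hence, for an angular retraction of reach $\Theta\le\pi$,
$$\mathcal E_L(f_{n,\theta})=\min\bigl\{\pi,\ (n\theta-L\Theta)_+\bigr\}.$$

The proof is in Appendix A.4. Take $n=L$ and $\theta$ just below $\Theta$. The task is then solved exactly at depth $L$, while every network of depth $L-1$ errs by almost $\Theta$. Each further update removed adds $\Theta$ to the error, until the output is antipodal somewhere. No enlargement of the blocks reduces this error.

### 4.2 Comparing Retractions

Proposition 3 rewards a large reach up to $\pi$. One might hope to gain more from the exponential map, or from a learned rule with no symmetry. The next theorem shows that almost nothing more can be gained when $d$ is large.

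**Theorem 5 (Universal depth).** Let $n\ge2$.

(a) There is a continuous target $f$ such that, for every update rule, $\mathcal E_L(f)=\pi$ whenever $L<n$. The rule may change from layer to layer.

(b) For an angular retraction of reach $\Theta\le\pi$,
$$\Bigl\lceil\frac{\pi}{\Theta}\Bigl(n+1+\Bigl\lfloor\frac{n-2}{d-2}\Bigr\rfloor\Bigr)\Bigr\rceil\le L^*(n)\le\Bigl\lceil\frac{\pi}{\Theta}\Bigl(n+1+\Bigl\lfloor\frac{n}{d-2}\Bigr\rfloor\Bigr)\Bigr\rceil .$$

(c) If $n\le d-3$, then for every angular retraction,
$$L^*(n)=\Bigl\lceil\frac{(n+1)\pi}{\min\{\Theta,\pi\}}\Bigr\rceil .$$

The proof is in Appendix A.5. Table 1 lists the main cases. For longer contexts, parts (a) and (b) show that the Cayley retraction is optimal up to a factor $(d-1)/(d-2)$ and one extra update.

**Table 1.** Universal depth for $2\le n\le d-3$.

| Connection | Reach | $L^*(n)$ |
|---|---|---|
| $p=\frac12$, or a larger $p$ clamped at $\pi/4$ | $\pi/4$ | $4(n+1)$ |
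| Metric projection ($p=1$) | $\pi/2$ | $2(n+1)$ |
| Cayley ($p=2$), unclamped | $\pi$ | $n+1$ |
| $p>2$ or exponential map, unclamped | $>\pi$ | $n+1$ |
| Any update rule | any | $\ge n$ |
| Normalizing $h+\mathcal F$, with no tangent projection | not an update rule | $1$ |

The last row follows by taking the block output $\mathcal F=f(x)-o$. The cost therefore comes from moving along the sphere by tangent steps. Normalization alone does not cause it.

For scale, the largest model of Zhang et al. (2026) has $d=1280$, sequence length $1024$ and $36$ layers. With $n=1023$, universality under the metric projection takes exactly $2048$ updates.

### 4.3 Depth versus Jacobian Conditioning

One precise meaning of non-trivial propagation across depth is that the depth cannot be removed. With this meaning, the trade-off against the Jacobian has an exact form.

**Theorem 6 (Optimal trade-off).** Fix an angular retraction of reach $\Theta\le\pi$, and let $0<K\le\pi\sqrt n$. The least $L$ such that $\mathcal E_L(f)=0$ for all $K$-Lipschitz targets with $f(0)=o$ is
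$$\bigl\lceil K\sqrt n/\Theta\bigr\rceil .$$
The tracking task with $\theta=K/\sqrt n$ requires this depth.

For every $L>K\sqrt n/\Theta$, that task is computed exactly by a network defined for all initial query states $h_0$. For every $l$, the Jacobian of $(x,h_0)\mapsto(x,h_l)$ in this network has all singular values in $[(1+K)^{-1},\,1+K]$.

The proof is in Appendix A.4. For any fixed $K>0$, there are thus arbitrarily deep networks with these singular-value bounds from which no update can be removed. Irreducible depth $L$ needs a context of order $(L\Theta/K)^2$ tokens, and this order suffices.

### 4.4 Analysis

We now relax three features of the setting: uniform error, continuous tokens, and the sphere itself.

**Rare failures force a large Jacobian.** A shallow network can confine its errors to a small set of inputs, at the price of a large Jacobian. Fix a target, a depth $L$ and a tolerance $\varepsilon$, and draw $x$ uniformly from $X_n$. Let $\Lambda(\delta)$ be the infimum of the Lipschitz constant of $h_L$ over networks with
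$$\Pr\bigl[\operatorname{dist}(h_L(x),f(x))>\varepsilon\bigr]\le\delta.$$

**Theorem 7 (Sharp blow-up rate).** Let $d\ge4$ be even, and fix an angular retraction of reach $\Theta\le\pi$. Let $\theta\le\pi$ and $\pi\le L\Theta<n\theta$. Put
$$j=\lfloor L\Theta/\pi\rfloor,\qquad k=\max\{d-1,\ j(d-2)\},$$
and let $0<\varepsilon<\min\{(j+1)\pi,n\theta\}-L\Theta$. For the target $f_{n,\theta}$ there are $c,C>0$, independent of $\delta$, such that for all small $\delta$,
$$c\,\delta^{-1/k}\le\Lambda(\delta)\le C\,\delta^{-1/k}.$$
The upper bound holds for every continuous target, with $C$ depending on the target.

The proof is in Appendix A.6. From $j=2$ on, each additional $\pi$ of total reach raises $k$ by exactly $d-2$.

**Finite vocabularies force sensitive hidden states.** Changing one token moves $f_{n,\theta}$ by at most $2\theta$. A shallow network cannot have hidden states that are equally stable. Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathbb R^m$.

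**Proposition 8.** Fix $d$, $L$, a reach $\Theta<\pi$ and $\varepsilon<\pi$. There is $c>0$ such that the following holds for all sufficiently small $\theta$ and all $n\ge2m(L\Theta+\pi)/\theta$. Suppose a network of depth $L$ is within $\varepsilon$ of $f_{n,\theta}$ on all strings in $\{0,\pm e_1,\dots,\pm e_m\}^n$. Then some one-token change between two such strings moves some $h_l$ by at least $c$.

The proof is in Appendix A.7.

**Other state manifolds.** Equation (1) and the error $\mathcal E_L$ make sense on any Riemannian manifold with a base point $o$.

**Theorem 9.** Let $\mathcal M$ be a connected Riemannian manifold of dimension $m$, without boundary.

(a) Suppose the universal cover of $\mathcal M$ is not contractible. If $n\ge2L+2$, then some continuous $f:X_n\to\mathcal M$ has $\mathcal E_L(f)>0$ for every update rule.

(b) Suppose $\mathcal M$ is complete with nonpositive sectional curvature. Then one exponential update computes every continuous target.

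The proof is in Appendix A.8. Part (a) covers products of spheres of dimension at least two and the groups $\mathrm{SO}(r)$ with $r\ge3$. Part (b) covers Euclidean space, hyperbolic space and flat tori. Normalizing coordinates in pairs gives a flat torus, so exact norm preservation is compatible with depth one.

## 5 Limitations

The depth laws concern worst-case error. The exponent $1/k$ in Theorem 7 is small when $d$ is large, so the obstruction may have little effect on average loss.

We also treat the whole query state as the output. If a target omits a point $y$, for instance because the model has a spare coordinate, then routing through $-y$ gives width at most $2\pi$.

The upper bounds allow unrestricted blocks and say nothing about training. Connections that mix several streams linearly before normalizing need not have the form (1).

Finally, Theorem 5 leaves a gap in two cases: when $n\equiv0$ or $1$ modulo $d-2$, and when $\Theta>\pi$ and $n>d-3$.

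## 6 Conclusion and Future Work

A spherical residual stream needs at least one update per context token to be universal, whatever its blocks and retraction. Up to reach $\pi$, the expressive power of an angular retraction depends only on the product of depth and reach. The same product determines the exact error on state tracking and the trade-off with the Jacobian norm.

Two questions remain: (i) does the exponential map strictly improve on the Cayley retraction when the context is much longer than the hidden dimension; and (ii) what is the universal depth when all positions must produce outputs, so that the context itself is overwritten?

## Appendix A: Technical Proofs for Section 4

Path spaces carry the uniform topology. To *prolong* a path to a point is to append the shortest geodesic to that point. This operation is continuous as long as the path does not end at the antipode of the point.

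### A.1 Coordinates for Trajectories and Proof of Proposition 3

The matrix $vo^\top-ov^\top$ is skew-symmetric with operator norm $|v|$. Duhamel's formula therefore gives
$$\|U(v)-U(v')\|\le|v-v'|. \tag{3}$$
Put $E_l(v)=U(v_1)\cdots U(v_l)\,o$.

**Lemma 10.** Let $\Theta\le\pi$. The map $v\mapsto(E_l(v))_{l=1}^L$ is a diffeomorphism from $\{v:|v_l|<\Theta\text{ for all }l\}$ onto the set of sequences with $\operatorname{dist}(h_{l-1},h_l)<\Theta$, where $h_0=o$. It satisfies $|v_l|=\operatorname{dist}(h_{l-1},h_l)$. For an angular retraction of reach $\Theta$, every continuous family of such sequences is produced by a network.

*Proof.* We have $U(v)o=\exp_o(v)$. The inverse is therefore given recursively by
$$v_l=\log_o\bigl(U(v_{l-1})^\top\cdots U(v_1)^\top h_l\bigr).$$
For the last claim, let $z_l$ have the direction of $\log_{h_{l-1}}h_l$ and length $\vartheta^{-1}(|v_l|)$. This is continuous because $\vartheta^{-1}$ is continuous on $[0,\Theta)$ and vanishes at $0$. ∎

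*Proof of Proposition 3.* Suppose a network has error $\varepsilon<\pi$. Update $l$ follows the arc
$$t\mapsto\exp_{h_{l-1}}\bigl(t\,\vartheta(|z_l|)\,z_l/|z_l|\bigr),\qquad t\in[0,1].$$
This arc is continuous in $x$ and has speed at most $\Theta$. Concatenate the arcs and prolong to $f(x)$, allotting time in the proportions $\Theta:\dots:\Theta:\varepsilon$. This gives $w(f)\le L\Theta+\varepsilon$, which is the lower bound.

Conversely, let $H$ be as in Definition 2 with constant $a>w(f)$, and let $\Theta'<\Theta$. By Lemma 10, the states $h_l=H(x,\min\{1,l\Theta'/a\})$ come from a network. Its error is at most $(a-L\Theta')_+$, and also at most $\pi$. Let $a\downarrow w(f)$ and $\Theta'\uparrow\Theta$. ∎

### A.2 Sweeps and Itineraries

Fix $a>0$, and let $j\ge0$ satisfy $j\pi<a\le(j+1)\pi$. Let $Y=(S^{m-1})^j$, where $S^{m-1}\subset o^\perp$ is the equator. For $u\in Y$, put $u_{j+1}=e_1$ and
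$$\gamma_u(t)=\cos t\;o+\sin t\;u_i\qquad\text{for }t\in[(i-1)\pi,i\pi]\cap[0,a].$$
This unit-speed path runs between the poles $\pm o$ along $j$ freely chosen meridians, and then along a fixed one. Its endpoint $y=\gamma_u(a)$ does not depend on $u$.

Let $\Omega$ be the space of paths $[0,1]\to\mathbb S$ from $o$ to $y$. After rescaling time, we obtain a map $\gamma:Y\to\Omega$. Call $(y_1,\dots,y_j)\in\mathbb S^j$ an *itinerary* if consecutive entries of $(o,y_1,\dots,y_j,y)$ are distinct.

**Lemma 11 (Every itinerary is visited).** The class $\gamma_*[Y]\in H_{j(m-1)}(\Omega;\mathbb Q)$ is nonzero. Suppose $\Gamma:Y\to\Omega$ satisfies $\Gamma_*[Y]=\gamma_*[Y]$. Then every itinerary is visited, in order, by some path $\Gamma_u$. In particular, some $\Gamma_u$ has length at least $a$.

*Proof.* The case $j=0$ is immediate, so let $j\ge1$. Put $\Delta=\{0\le t_1\le\dots\le t_j\le1\}$, and define
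$$\mathrm{ev}:\Omega\times\Delta\to\mathbb S^j,\qquad(\omega,t)\mapsto\bigl(\omega(t_1),\dots,\omega(t_j)\bigr).$$
No point of $\Omega\times\partial\Delta$ maps to an itinerary. Both $Y\times\Delta$ and $\mathbb S^j$ have dimension $jm$. Hence $\mathrm{ev}\circ(\Gamma\times\mathrm{id})$ has a degree at every itinerary $\mathbf y$.

This degree is the image of $\Gamma_*[Y]\times[\Delta,\partial\Delta]$ in $H_{jm}(\mathbb S^j,\mathbb S^j\setminus\{\mathbf y\};\mathbb Q)$, so it is linear in $\Gamma_*[Y]$. The itineraries form the complement of finitely many closed submanifolds of codimension $m\ge2$. This complement is connected, so the degree does not depend on $\mathbf y$.

To compute the degree for $\gamma$, choose the $y_i$ on the equator, distinct from each other and from $\pm e_1$. Each meridian meets the equator once. The only preimage is therefore
$$u_i=(-1)^{i-1}y_i,\qquad at_i=(i-\tfrac12)\pi .$$
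Near this point the map is a product of polar coordinate charts. The degree is thus $\pm1$, which proves the first two claims.

Finally, $y_i=(-1)^io$ is an itinerary. A path that visits it has length at least $j\pi+\operatorname{dist}((-1)^jo,y)=a$. ∎

**Lemma 12.** Let $Y'\subset Y$. Let $G(u,t)$, for $(u,t)\in Y'\times[0,a]$, be a continuous family of paths from $o$ to $\gamma_u(t)$. Suppose $G(u,0)$ does not depend on $u$. Then $G(\cdot,a)$ and $\gamma|_{Y'}$ are homotopic maps into $\Omega$.

*Proof.* Follow $G(u,t)$ by $\gamma_u|_{[t,a]}$, and let $t$ decrease from $a$ to $0$. The result is a fixed loop followed by $\gamma_u$. The loop contracts because $\mathbb S$ is simply connected. ∎

An *$a$-sweep* for $f$ is a continuous map $\iota:Y\times[0,a]\to X_n$ such that $\iota(\cdot,0)$ is constant and $f(\iota(u,t))=\gamma_u(t)$. Given $H$ as in Definition 2, apply Lemmas 12 and 11 to $G(u,t)=H(\iota(u,t),\cdot)$. We obtain
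$$f\text{ has an }a\text{-sweep}\quad\Longrightarrow\quad w(f)\ge a. \tag{4}$$

### A.3 Shortening Families of Paths

**Lemma 13.** Let $j\ge1$, and let $Z$ be a finite polyhedron of dimension less than $j(m-1)$. Every null-homotopic $f:Z\to\mathbb S$ has $w(f)\le j\pi$.

*Proof.* For $V\subset\mathbb S$, let $P(V)$ be the space of paths that start at $o$ and end in $V$. Let $P^a(V)$ be the subset of $a$-Lipschitz paths.

*A fixed endpoint.* Let $y\ne\pm o$, $a>j\pi$ and $i<j(m-1)$. We claim that every map $(D^i,\partial D^i)\to(P(y),P^a(y))$ deforms, through maps of pairs, into $P^a(y)$.

We use the following facts from Milnor (1963, §§15–17). The geodesics from $o$ to $y$ are nondegenerate, and those longer than $j\pi$ have index at least $j(m-1)$. Let $B$ be the space of broken geodesics of energy at most $a^2$, with break times on a sufficiently fine fixed partition. Up to homotopy, $P(y)$ is obtained from $B$ by attaching one cell for each geodesic longer than $a$, of dimension equal to its index.

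Replacing short subarcs by geodesics preserves the $a$-Lipschitz property and moves the boundary of our disc into $B$. By the facts above, the disc then deforms into $B$ relative to its boundary.

Now write each path in $B$ as $\bar\omega(s(t))$, where $\bar\omega$ has unit speed and length $\ell\le a$. Deform $s(t)$ linearly to $\ell t$. This preserves the $a$-Lipschitz property where it holds, and it ends in $P^a(y)$. The claim follows.

*A varying endpoint.* Fix a small $\eta>0$. Triangulate $Z$ so that $f$ maps each simplex $\sigma$ into the $\eta$-ball about some $y_\sigma\ne\pm o$. For $\dim\sigma=i$, let $V_\sigma$ be the closed ball about $y_\sigma$ of radius $r_i=(2i+1)\eta$. Then $V_\tau\subset V_\sigma$ whenever $\tau$ is a face of $\sigma$.

Call a continuous family of paths over $Z$ *admissible* if it maps each $\sigma$ into $P(V_\sigma)$. A null-homotopy of $f$ gives an admissible family.

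Suppose an admissible family is $a$-Lipschitz over the $(i-1)$-skeleton, with $a>j\pi$. Over an $i$-simplex $\sigma$, gradually prolong the paths to $y_\sigma$, and then apply the claim with $a+r_i$. This deforms the family into $P^{a+r_i}(V_\sigma)$ through maps
$$(\sigma,\partial\sigma)\to\bigl(P(V_\sigma),P^{a+r_i}(V_\sigma)\bigr).$$
By the compression criterion (Hatcher, 2002, §4.1), there is also such a deformation that fixes $\partial\sigma$. Extend it over the higher simplices by homotopy extension, inside their own spaces $P(V)$. The new family is admissible, and it is $(a+r_i)$-Lipschitz over the $i$-skeleton.

Start the induction with $a=j\pi+\eta$, and finish by prolonging each path to $f(x)$. The resulting constant is $j\pi+O(\eta)$, where the implied constant depends only on $\dim Z$. ∎

### A.4 Proofs of Theorems 4 and 6

*Proof of Theorem 4.* By (3), the homotopy $f_{n,\theta}(tx)$ has speed at most $n\theta$.

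For the converse, let $a<n\theta$. The sequence $\gamma_u(\min\{t,la/n\})$, $l=1,\dots,n$, has steps of length at most $a/n<\pi$. Let $v(u,t)$ be its coordinates from Lemma 10, and put $\iota=v/\theta$. Then
$$|\iota_l|\le \frac{a}{n\theta}<1,\qquad\iota(u,0)=0,\qquad f_{n,\theta}(\iota(u,t))=\gamma_u(t).$$
Thus $\iota$ is an $a$-sweep. It is Lipschitz, and its image lies in the interior of $X_n$. By (4), $w(f_{n,\theta})\ge a$. Let $a\uparrow n\theta$ and apply Proposition 3. ∎

*Proof of Theorem 6.* If $f$ is $K$-Lipschitz and $f(0)=o$, then $f(tx)$ has speed at most $K|x|\le K\sqrt n$. Hence $w(f)\le K\sqrt n$.

By (3) and the Cauchy–Schwarz inequality, $f_{n,\theta}$ is $\theta\sqrt n$-Lipschitz. For $\theta=K/\sqrt n$, Theorem 4 shows that its width is exactly $K\sqrt n$. Proposition 3 now gives the stated depth.

For the last assertion, put $G_t(x)=U(t\theta x_1)\cdots U(t\theta x_n)$. Let layer $l$ be the map $h\mapsto G_{l/L}\,G_{(l-1)/L}^\top h$. It moves every point by at most $n\theta/L<\Theta$, so it is a retraction update as in Lemma 10.

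The state after $l$ layers is $G_{l/L}(x)h_0$. In orthonormal frames, the Jacobian of $(x,h_0)\mapsto(x,h_l)$ has the form
$$\begin{pmatrix}I&0\\ A&Q\end{pmatrix},\qquad Q\text{ orthogonal},\quad\|A\|\le K.$$
This matrix and its inverse both have norm at most $1+K$. ∎

### A.5 Proof of Theorem 5

**Hard targets.** The manifold $Y=(S^{m-1})^j$ embeds in $\mathbb R^{j(m-1)+1}$, by induction on $j$. Indeed, a closed hypersurface $Y'\subset\mathbb R^{s+1}$ has a trivial normal bundle in $\mathbb R^{s+m}$, and the boundary of a tube around it is $Y'\times S^{m-1}$.

The cone $(Y\times[0,a])/(Y\times\{0\})$ therefore embeds in $X_n$ whenever $j(m-1)+2\le nm$. This condition is equivalent to
$$j\le j^*:=n+\lfloor(n-2)/(m-1)\rfloor .$$
The cone is homeomorphic to a compact contractible polyhedron. It is thus an absolute retract, and hence a retract of $X_n$. Composing the retraction with $(u,t)\mapsto\gamma_u(t)$ gives a target with an $a$-sweep, for any $0<a\le(j^*+1)\pi$.

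**Part (a).** Let $\mathcal T_l$ be the space of all sequences $(z_1,\dots,z_l)$ of tangent vectors that can occur in (1). It is the pullback of the tangent bundle along $h_{l-1}:\mathcal T_{l-1}\to\mathbb S$. Vector bundles over Euclidean space are trivial, so induction shows that $\mathcal T_L$ is homeomorphic to $\mathbb R^{Lm}$. Each point of $\mathcal T_L$ continuously determines a path from $o$ to $h_L$, made of the arcs $t\mapsto\mathcal R_{h_{l-1}}(tz_l)$.

Take the hard target with $a=(j^*+1)\pi$, and suppose that a network never outputs $-f(x)$. Prolong its paths to $f(x)$. By Lemma 12, the paths at the inputs $\iota(u,a)$ form a map $\Gamma:Y\to\Omega$ homotopic to $\gamma$.

This map factors through the open set $\mathcal N=\{h_L\ne-y\}\subset\mathcal T_L$. Lemma 11 then gives $H_{j^*(m-1)}(\mathcal N;\mathbb Q)\ne0$. An open subset of $\mathbb R^{Lm}$ has no homology in degrees $Lm$ and above (Hatcher, 2002, Proposition 3.29). Therefore
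$$Lm>j^*(m-1)\ge nm-2-(m-2)=(n-1)m,$$
and so $L\ge n$.

**Part (b).** By (4), some target has width at least $(j^*+1)\pi$. The space $X_n$ is a topological ball of dimension $nm$, so Lemma 13 applies to every target with $j=n+1+\lfloor n/(m-1)\rfloor$. Proposition 3 turns these two width bounds into the stated depth bounds.

**Part (c).** If $\Theta\le\pi$, both floors in (b) vanish.

Now let $\Theta>\pi$. The construction in Lemma 10 realizes all steps shorter than $\pi$, so $n+1$ updates suffice.

For the lower bound, take the hard target with $a=(n+\frac12)\pi$. Then $j=n$ and $y=\pm e_1$. Suppose a network has error below $\pi/2$, and prolong its paths to the target. By Lemmas 12 and 11, one of the paths ending at $y$ visits $e_2,\dots,e_{n+1}$.

The appended geodesic stays at distance less than $\pi/2$ from $y$, so these visits occur on the network's own arcs. Those arcs lie in $\operatorname{span}\{o,z_1,\dots,z_L\}$. This span therefore contains $o,e_2,\dots,e_{n+1}$ and $h_L$. Since $\langle h_L,y\rangle>0$, these $n+2$ vectors are linearly independent. Hence $L\ge n+1$. ∎

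### A.6 Proof of Theorem 7

**Lower bound.** Write $f=f_{n,\theta}$. Choose $a$ with
$$L\Theta+\varepsilon<a<\min\{(j+1)\pi,\ n\theta\},$$
and put $\eta=(a-L\Theta-\varepsilon)/3$. Let $\iota$ be the Lipschitz $a$-sweep from Appendix A.4.

Let $S_1,\dots,S_j\subset Y$ be the coordinate spheres through a fixed point of $Y$, and set
$$T=(Y\times\{a\})\ \cup\ \bigcup_{i=1}^j\bigl(S_i\times[0,a]\bigr).$$
This is a finite union of compact manifolds of dimension at most $k$. Let $\nu$ be the sum of their volume measures.

Choose $\rho>0$ so small that, for $|b|<\rho$, the translate $\iota+b$ stays in $X_n$ and $f\circ(\iota+b)$ is within $\eta$ of $f\circ\iota$.

*Claim.* For every network of depth $L$ and every $|b|<\rho$, the error exceeds $\varepsilon+\eta$ somewhere on $\iota(T)+b$.

Suppose not. For $(u,t)\in T$, prolong the network's path at the input $\iota(u,t)+b$ to $\gamma_u(t)$. The added length is at most $\varepsilon+2\eta<\pi$. We obtain a continuous family of paths, all shorter than $a$. Let $\Gamma:Y\to\Omega$ be its restriction to $t=a$. By Lemma 12, $\Gamma$ and $\gamma$ are homotopic on each $S_i$.

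Since $m$ is odd, $H^*(\Omega;\mathbb Q)$ is a polynomial ring on one class $\xi$ of degree $m-1$ (Hatcher, 2002, Proposition 3.22 and Theorem 4J.1). A class in $H^{m-1}(Y;\mathbb Q)$ is determined by its restrictions to the $S_i$. Hence $\Gamma^*\xi=\gamma^*\xi$, and so $\Gamma^*\xi^j=\gamma^*\xi^j$. It follows that $\Gamma_*[Y]=\gamma_*[Y]$. Lemma 11 now gives a path of length at least $a$. This contradiction proves the claim.

Suppose $h_L$ is $\Lambda$-Lipschitz. For each $b$, the error is then an $O(\Lambda+1)$-Lipschitz function on each piece of $T$. By the claim, it exceeds $\varepsilon$ on a set of $\nu$-measure at least $c'(\Lambda+1)^{-k}$, where $c'>0$ does not depend on the network or on $b$.

Integrating over $b$ and using Fubini's theorem gives
$$c'(\Lambda+1)^{-k}\operatorname{vol}\{|b|<\rho\}\le\nu(T)\,\delta\,\operatorname{vol}(X_n).$$
This is the lower bound.

**Upper bound.** Let $f$ be any continuous target. Extend it to $Q=[-1,1]^{nm}$ by nearest-point projection onto $X_n$. Divide $Q$ into a cubical grid on whose cells $f$ varies by at most $\varepsilon/2$. Let $Z$ be the $(k-1)$-skeleton of the grid.

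We have $w(f|_Z)\le j\pi\le L\Theta$. For $j\ge2$ this is Lemma 13, since $k=j(m-1)$. For $j=1$ we have $\dim Z<m$, so an arbitrarily small perturbation of $f|_Z$ misses $-o$, and shortest geodesics give the bound.

The proof of Proposition 3 now gives a continuous map $v$ on $Z$, with $|v_l|\le\Theta'<\Theta$, such that $E_L\circ v$ is at distance less than $\varepsilon/2$ from $f$. The constraint on $v$ is convex. We may therefore extend $v$ to $Q$ and approximate it by a Lipschitz map with the same properties.

For small $r$, define $\psi_r:Q\to Q$ one coordinate at a time. It rounds a coordinate to the nearest grid value, except within distance $r$ of a midpoint between grid values, where it interpolates linearly. The map $\psi_r$ preserves each closed cell and is $O(1/r)$-Lipschitz.

We have $\psi_r(x)\in Z$ unless at least $k$ coordinates of $x$ lie within $r$ of a midpoint. That event has probability $O(r^k)$.

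By Lemma 10, $E_L\circ v\circ\psi_r$ is the output of a network. It is $O(1/r)$-Lipschitz, and its error is at most $\varepsilon$ whenever $\psi_r(x)\in Z$. Take $r$ to be a small multiple of $\delta^{1/k}$. ∎

### A.7 Proof of Proposition 8

Fix $0<\eta<\pi-\varepsilon$. For a large integer $N$, put $\theta_0=(L\Theta+\pi)/N$ and
$$g(x)=\prod_{s=1}^N\prod_{i=1}^mU(\theta_0x_{si}e_i)\,o,$$
with the factors ordered from left to right. Each inner product differs from $U(\theta_0x_s)$ by $O(\theta_0^2)$. We can therefore fix $N$ such that $\theta_0\le\pi$ and $g$ is within $\eta$ of $f_{N,\theta_0}$ on $X_N$.

Let $\theta\le\theta_0$, and consider the grid $(\theta/\theta_0)\mathbb Z^{Nm}\cap[-2,2]^{Nm}$. Encode a grid point $x$ by a string with one slot of length $\lfloor2\theta_0/\theta\rfloor$ for each pair $(s,i)$. That slot holds $|x_{si}|\theta_0/\theta$ copies of $\operatorname{sign}(x_{si})e_i$, followed by zeros. Pad the string with zeros to length $n$, which is possible by the assumption on $n$. The target at this string is $g(x)$. Neighbouring grid points give strings that differ in one token.

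Suppose that every one-token change moves every $h_l$ by less than $c$. Interpolate each $h_l$ multilinearly on the grid cells and normalize. For small $c$, this gives continuous maps $\tilde h_l:X_N\to\mathbb S$ that lie within $Nmc$ of the value at each corner of the cell. Consecutive maps are at distance at most $\Theta+2Nmc$. The last one is within
$$\varepsilon'=\varepsilon+\eta+Nm(c+\theta)$$
of $f_{N,\theta_0}$.

For small $c$ and $\theta$, both distances are below $\pi$, so we may join the maps by shortest geodesics. After decreasing $c$ and $\theta$ further if necessary,
$$w(f_{N,\theta_0})\le L(\Theta+2Nmc)+\varepsilon'<L\Theta+\pi=N\theta_0 .$$
This contradicts Theorem 4. ∎

### A.8 Proof of Theorem 9

**Part (a).** The universal cover $\tilde{\mathcal M}$ is simply connected and not contractible. It therefore has nonzero reduced homology over some field, which we use for all coefficients. Let $s$ be the largest degree with $H_s(\tilde{\mathcal M})\ne0$. Then $2\le s\le m$.

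We recall an argument of Serre (1951). Suppose $H_i(\Omega\tilde{\mathcal M})\ne0$, while this homology vanishes in degrees $i+1,\dots,i+s-1$. Then $H_s(\tilde{\mathcal M})\otimes H_i(\Omega\tilde{\mathcal M})$ survives in the spectral sequence of the path fibration. This is impossible, since the path space is contractible. Successive nonzero degrees of $H_*(\Omega\tilde{\mathcal M})$ thus differ by at most $m-1$.

The space $\Omega\tilde{\mathcal M}$ is a component of the loop space $\Omega\mathcal M$. Hence $H_i(\Omega\mathcal M)\ne0$ for some $i$ with $Lm\le i\le Lm+m-2$. Choose a finite simplicial complex $Y$ of dimension $i$ and a map $\gamma:Y\to\Omega\mathcal M$ that is nonzero on $H_i$.

The cone on $Y$ embeds in $\mathbb R^{2i+2}$, and $2i+2\le(2L+2)m\le nm$. As in Appendix A.5, we obtain a target on $X_n$ that equals $\gamma_u(t)$ on this cone.

Suppose a network has error below the least injectivity radius on the compact image of this target. Prolong its paths to the target. The homotopy in Lemma 12 shows that its loops at $t=1$ are homotopic to a fixed loop followed by $\gamma_u$. Prefixing a fixed loop is a homotopy equivalence of $\Omega\mathcal M$, so this family of loops is nonzero on $H_i$.

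However, as in Appendix A.5, the family factors through an open subset of $\mathcal T_L\cong\mathbb R^{Lm}$. Such a set has no homology in degree $i\ge Lm$, a contradiction.

**Part (b).** By the Cartan–Hadamard theorem, $\exp_o$ is a covering map. Since $X_n$ is convex, every continuous target lifts to a continuous map $z_1:X_n\to T_o\mathcal M$. ∎
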